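# Stochastic, Reshuffling and Fixed-ordering Methods without Smoothness: Sharp Rates on Weakly Convex Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niu asked whether random reshuffling (RR) can be proved faster than SGD on nonsmooth weakly convex finite sums. This report determines when it is. The $n$ components are only assumed weakly convex and $G$-Lipschitz. All further regularity is recorded by a modulus $\omega$ for the subgradients of their average, which may have jumps. For every $\omega$, we find the high-accuracy complexity of SGD, of the fixed-order method and of RR, up to absolute constants. RR gains on SGD precisely when the average subgradient varies by much less than $G/\sqrt n$ at the relevant scale. With $\nu$-Hölder gradients, its rate after $T$ epochs is $(\sqrt n\,T)^{-(1+\nu)/(2+\nu)}$, which beats SGD for every $\nu>0$. The matching lower bound holds for every choice of permutations and for fully adaptive bounded stepsizes. As an application, RR improves on the SGD bound by a power of $n$ for nonsmooth losses with noisy labels.

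## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad n\ge2, \tag{1}$$

where each $f_i$ is $\rho$-weakly convex and $G$-Lipschitz but need not be differentiable. A typical component is an absolute-value, hinge or quantile loss applied to a smooth nonlinear model.

### 1.1 Overview of Methods and Results

We compare three ways to order the component subgradient steps. SGD draws independent uniform indices. The incremental method (IG) cycles through a fixed order. RR draws a new uniform permutation for each epoch of $n$ steps.

Niu [1] used the Moreau envelope to obtain the rate $O(T^{-2/3})$ for RR on smooth nonconvex sums with Lipschitz Hessians. That report proposed using the same tool to beat SGD without smoothness. We show that the outcome depends on one number.

Suppose that subgradients of the *average* $f$ at points a distance $t$ apart differ by at most $\omega(t)$. We allow $\omega(0)>0$. For an accuracy $\varepsilon$, define $r_\varepsilon$ and $\omega_\varepsilon$ by

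$$\rho\, r_\varepsilon\,\omega(r_\varepsilon)=\varepsilon^2,\qquad \omega_\varepsilon:=\omega(r_\varepsilon). \tag{2}$$

Let $\Delta$ bound the initial objective gap, and let $\varepsilon^2\le c\min\{\rho\Delta,G^2/n\}$. Consider the worst-case number of steps needed to make the expected squared gradient of the Moreau envelope at most $\varepsilon^2$. Up to absolute constants, it equals

$$K_{\rm SGD}=\frac{\rho\Delta G}{\varepsilon^4}\,G,\qquad K_{\rm IG}=\frac{\rho\Delta G}{\varepsilon^4}\,n\min\{G,\omega_\varepsilon\},\qquad K_{\rm RR}=\frac{\rho\Delta G}{\varepsilon^4}\min\{G,\sqrt n\,\omega_\varepsilon\}. \tag{3}$$

The upper bound for SGD is due to Davis and Drusvyatskiy [2]. Section 5 proves the other two upper bounds, and Section 6 proves all three lower bounds. Throughout, $c$ and $C$ denote positive absolute constants.

## 2 Comparison of the Three Ordering Techniques

The table restates (3) as rates for large $T$, suppressing $\rho$, $G$, $\Delta$ and $L$.

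| Regularity of the average | SGD | IG | RR |
|---|---|---|---|
| smooth: $\omega(t)=Lt$ | $(nT)^{-1/2}$ | $T^{-2/3}$ | $(\sqrt n\,T)^{-2/3}$ |
| Hölder: $\omega(t)=Lt^\nu+\rho t$ | $(nT)^{-1/2}$ | $T^{-\frac{1+\nu}{2+\nu}}$ | $(\sqrt n\,T)^{-\frac{1+\nu}{2+\nu}}$ |
| jumps: $\omega(t)=\kappa G+Lt$, $0<\kappa\le1$ | $(nT)^{-1/2}$ | $(\kappa/T)^{1/2}$ | $\Big(\frac{\min\{1,\kappa\sqrt n\}}{nT}\Big)^{1/2}$ |
| no assumption: $\omega(t)=2G+\rho t$ | $(nT)^{-1/2}$ | $T^{-1/2}$ | $(nT)^{-1/2}$ |

*Table 1: Sharp rates for the squared gradient of the Moreau envelope after $T$ epochs.*

The answer to the question in [1] has three parts.

- On the whole nonsmooth class, RR does not improve the order of the SGD rate.
- On nonsmooth problems whose average has subgradient jumps much smaller than $G/\sqrt n$, it does improve on SGD. Each component may still have jumps of size $G$. For IG, the corresponding threshold is $G/n$.
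- The RR rate is $o(T^{-1/2})$ if and only if $\omega(0+)=0$.

The lower bound for RR covers every ordering rule. Thus uniform reshuffling is a minimax optimal ordering for each $\omega$.

## 3 Random Reshuffling Method

### 3.1 Summary of Convergence Rates

When every component is smooth, Mishchenko, Khaled and Richtárik [3] prove the nonconvex rate $O(T^{-1}+n^{-1/3}T^{-2/3})$; see also [4]. Liu [5] shows that RR dominates SGD for smooth convex components. J. Li [6] treats smooth strongly convex sums under a Hölder condition on the average Hessian.

For nonsmooth weakly convex components, the closest work is by Li, Zhu, So and Lee [7]. They obtain $O(T^{-1/2})$ for incremental methods, with no gain from $n$. For nonsmooth convex components, [8, 9] give function-value rates of order $n^{-1/4}T^{-1/2}$ for RR, up to logarithms. None of these nonsmooth bounds improves on SGD.

Lower bounds for smooth strongly convex sums, including bounds for arbitrary permutations, appear in [10, 11]. Drori and Shamir [12] prove stationarity lower bounds for SGD with general noise.

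### 3.2 Review of Proof Techniques

The smooth nonconvex proofs compare the sum of an epoch's gradients with $n\nabla f$ at its initial point. They bound each difference by the smoothness of that component. At a kink, the difference can be of order $G$ however small the stepsize is.

We use four earlier ideas:

- the Moreau envelope as a potential [1, 2];
- expressing the sampling bias through the unused components [13];
- comparing nonsmooth trajectories by monotonicity [14];
- shifting a reference point by partial sums of its component gradients [3].

### 3.3 Ideas for the Nonsmooth Setting

Weak convexity makes the linearization errors of the components nonnegative after a quadratic correction. These errors cannot cancel, so regularity of the average constrains them all. The difficulty is that an epoch evaluates different components at different points.

An exact telescoping identity first replaces the true iterates by an explicit path. Classical random-sign and chaining arguments then reduce the errors along that path to errors of $f$ at common points. The path has size $\sqrt n\,\gamma G$ for RR and $n\gamma G$ for IG. This difference produces (3).

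## 4 Weakly Convex Functions and Moreau Envelope

### 4.1 Background

A function $f:\mathbb R^d\to\mathbb R$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential is that of this convex function, shifted by $-\rho x$. For $g\in\partial f(x)$ and $g'\in\partial f(y)$,

$$f(y)\ge f(x)+\langle g,y-x\rangle-\tfrac\rho2\|y-x\|^2,\qquad \langle g-g',x-y\rangle\ge-\rho\|x-y\|^2. \tag{4}$$

For weakly convex components, $\partial f=\frac1n\sum_i\partial f_i$.

If $0<\lambda<1/\rho$, the function $f(y)+\frac1{2\lambda}\|y-x\|^2$ has a unique minimizer $p=\operatorname{prox}_{\lambda f}(x)$, and $(x-p)/\lambda\in\partial f(p)$. Write

$$e(x):=\min_y\{f(y)+\rho\|y-x\|^2\},\qquad \hat x:=\operatorname{prox}_{f/(2\rho)}(x).$$

Then $\inf f\le e\le f$ and $\nabla e(x)=2\rho(x-\hat x)\in\partial f(\hat x)$; see [2]. A small $\|\nabla e(x)\|$ therefore places $x$ near an almost stationary point. Strong convexity of the minimized function gives

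$$f(y)+\rho\|y-x\|^2\ge e(x)+\tfrac\rho2\|y-\hat x\|^2\quad\text{for all }y. \tag{5}$$

### 4.2 SGD on Nonsmooth Weakly Convex Functions

Run SGD with deterministic stepsizes $\gamma_0,\dots,\gamma_{K-1}$, and return $x_{k^*}$ with $\mathbb P(k^*=k)\propto\gamma_k$. If the components are $\rho$-weakly convex and $G$-Lipschitz, and $f(x_0)-\inf f\le\Delta$, then [2] gives

$$\mathbb E\|\nabla e(x_{k^*})\|^2\le 2\,\frac{\Delta+\rho G^2\sum_k\gamma_k^2}{\sum_k\gamma_k}. \tag{6}$$

A tuned constant stepsize yields the bound $K_{\rm SGD}$.

## 5 RR and IG on Nonsmooth Nonconvex Functions

### 5.1 Motivation

Consider $f_i(x)=|x-i/n|$ on $\mathbb R$. Each component derivative jumps by $2$. Yet subgradients of the average at distance $t$ differ by at most $2/n+2t$. A component-wise assumption misses this regularity, so we impose the modulus only on $f$.

### 5.2 Problem and Assumptions

Consider (1), with $f(x_0^0)-\inf f\le\Delta$ and $\rho,G>0$.

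**(A1) Weak convexity.** Each $f_i$ is $\rho$-weakly convex.

**(A2) Bounded subgradients.** Each $f_i$ is $G$-Lipschitz.

**(A3) Modulus of the average.** There is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, with $\omega(t)\ge\rho t$, such that

$$\|g-g'\|\le\omega(\|x-x'\|)\qquad\text{for all } g\in\partial f(x),\ g'\in\partial f(x').$$

Assumption (A3) excludes no problem satisfying (A2), since $\omega(t)=2G+\rho t$ always works.

Let $s=\sqrt n$ for RR and $s=n$ for IG, and define

$$\Omega(t):=t\,\omega(t),\qquad \Omega_s(t):=t\min\{\omega(t),\,sG/n\}.$$

Both functions are continuous and strictly increasing from $0$ to $\infty$. Monotonicity and concavity of $\omega$ give

$$\min\{a,a^2\}\,\Omega(t)\le\Omega(at)\le\max\{a,a^2\}\,\Omega(t)\qquad(a\ge0), \tag{7}$$

and the same holds for $\Omega_s$. In particular, for a random variable $Z\ge0$,

$$\mathbb E Z^2\le a^2t^2\quad\Longrightarrow\quad \mathbb E\,\Omega(Z)\le(a+a^2)\,\Omega(t). \tag{8}$$

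### 5.3 Algorithms RR and IG

Fix any selections $g_i(x)\in\partial f_i(x)$.

> **Initial:** $x_0^0\in\mathbb R^d$ and deterministic stepsizes $\gamma_0,\dots,\gamma_{T-1}>0$.
>
> **Step:** For $t=0,\dots,T-1$, take a permutation $\sigma_t$. It is uniform and independent of the past for RR, and fixed for IG. Set
> $$x_k^t=x_{k-1}^t-\gamma_t\,g_{\sigma_t(k)}(x_{k-1}^t)\quad(k=1,\dots,n),\qquad x_0^{t+1}=x_n^t.$$
>
> **Return:** $x_0^{T^*}$, where $\mathbb P(T^*=t)\propto\gamma_t$.

For RR, this is the algorithm of [1] with subgradients in place of gradients.

### 5.4 Convergence Analysis

**Theorem 1 (Upper bounds).** Assume (A1)–(A3) and $\gamma_t\le1/(40n\rho)$. Then

$$\mathbb E\|\nabla e(x_0^{T^*})\|^2\le\frac{16\Delta+C\rho\sum_t n\gamma_t\,\Omega_s(s\gamma_tG)}{\sum_t n\gamma_t}. \tag{9}$$

Explicitly,

$$\Omega_s(s\gamma G)=\begin{cases}\min\{\gamma G^2,\ \Omega(\sqrt n\,\gamma G)\}&\text{for RR},\\ \min\{n\gamma G^2,\ \Omega(n\gamma G)\}&\text{for IG}.\end{cases}$$

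The IG bound holds for every sequence of permutations.

*Proof.* Condition on the start of an epoch and drop the index $t$. Put

$$h:=n\gamma,\qquad r:=\sqrt n\,\gamma G,$$

so that $\rho h\le1/40$ and $r^2=h\gamma G^2$. It suffices to prove

$$\mathbb E\,e(x_n)\le e(x_0)-\tfrac h{16}\|\nabla e(x_0)\|^2+C\rho h\,\Omega_s(s\gamma G). \tag{10}$$

Summing (10) over the epochs gives (9). Parts (a), (b) and (e) below concern RR, and parts (c), (d) and (f) hold for any order.

**(a) The inner iterates of RR have variance $O(r^2)$.**

Let $u_1,\dots,u_n$ be deterministic vectors of norm at most $G$, with mean $v$. Write $m=n-k+1$ and $\xi_k=\frac1m\sum_{j\ge k}u_{\sigma(j)}-v$. The vector $\xi_k$ is determined by the first $k-1$ indices. The variance formula for sampling without replacement gives

$$\mathbb E[u_{\sigma(k)}\mid\sigma(1),\dots,\sigma(k-1)]=v+\xi_k,\qquad \mathbb E\xi_k=0,\qquad \mathbb E\|\xi_k\|^2\le G^2/m. \tag{11}$$

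Define a deterministic path by $y_0=x_0$ and $y_k=y_{k-1}-\gamma v_k$, where $v_k=\frac1n\sum_i g_i(y_{k-1})$. Applying (4) to $f_{\sigma(k)}$ yields

$$\|x_k-y_k\|^2\le(1+2\rho\gamma)\|x_{k-1}-y_{k-1}\|^2-2\gamma\langle g_{\sigma(k)}(y_{k-1})-v_k,\,x_{k-1}-y_{k-1}\rangle+4\gamma^2G^2.$$

Let $A^2=\max_k\mathbb E\|x_k-y_k\|^2$. Use (11) with $u_i=g_i(y_{k-1})$, then Cauchy–Schwarz and $\sum_{m\le n}m^{-1/2}\le2\sqrt n$. Summing over the steps gives $A^2\le2\rho hA^2+4rA+4r^2$, so $A\le9r$. With $\bar x_k:=\mathbb E x_k$, it follows that

$$\mathbb E\|x_k-\bar x_k\|^2\le81r^2. \tag{12}$$

Now take a deterministic point $z$ and $v\in\partial f(z)$. Write $v=\frac1n\sum_i u_i$ with $u_i\in\partial f_i(z)$. By (11) and (12),

$$|\mathbb E\langle\xi_k,x_{k-1}-z\rangle|=|\mathbb E\langle\xi_k,x_{k-1}-\bar x_{k-1}\rangle|\le9rG/\sqrt m.$$

Expanding one step and using (4) therefore gives

$$\mathbb E\|x_k-z\|^2\le(1+2\rho\gamma)\,\mathbb E\|x_{k-1}-z\|^2-2\gamma\langle v,\bar x_{k-1}-z\rangle+\eta_k. \tag{13}$$

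Here $\eta_k=\gamma^2G^2+18\gamma rG/\sqrt m$, so $\sum_k\eta_k\le37r^2$.

**(b) The error $\gamma G^2$ for RR.**

Let $z_k=\operatorname{prox}_{f/(2\rho)}(\bar x_k)$ and $a_k=\|\bar x_k-z_k\|$. Define

$$V_k:=\min_z\{f(z)+\rho\,\mathbb E\|x_k-z\|^2\}=e(\bar x_k)+\rho\,\mathbb E\|x_k-\bar x_k\|^2.$$

The minimum is attained at $z_k$. Also $V_0=e(x_0)$ and $\mathbb E\,e(x_n)\le V_n$.

Apply (13) with $z=z_{k-1}$ and $v=2\rho(\bar x_{k-1}-z_{k-1})$. Together with (12), this gives

$$V_k\le V_{k-1}-2\rho^2\gamma a_{k-1}^2+\rho(162\rho\gamma r^2+\eta_k).$$

The last terms sum to at most $42\rho r^2$. Hence $D:=e(x_0)-V_n+42\rho r^2$ satisfies

$$D\ge2\rho^2\gamma\sum_{k=0}^{n-1}a_k^2,\qquad D\ge e(x_0)-V_k\ge e(x_0)-e(\bar x_k)-81\rho r^2\quad\text{for every }k. \tag{14}$$

We next bound $a_0$ in terms of $D$. Apply (13) at every step with the fixed choices $z=z_0$ and $v=2\rho(x_0-z_0)$. Its inner-product term is at most $2\rho\gamma(a_0^2+\mathbb E\|x_{k-1}-z_0\|^2)$. Thus

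$$\|\bar x_k-z_0\|^2\le\mathbb E\|x_k-z_0\|^2\le\exp(4\rho h)\big((1+2\rho h)a_0^2+37r^2\big)\le\tfrac76a_0^2+44r^2.$$

Use (5) with $x=\bar x_k$ and $y=z_0$, along with $\|z_0-z_k\|^2\ge\frac12\|\bar x_k-z_0\|^2-a_k^2$. Since $e(x_0)=f(z_0)+\rho a_0^2$, we obtain

$$e(x_0)-e(\bar x_k)\ge\rho\big(a_0^2-\tfrac34\|\bar x_k-z_0\|^2-\tfrac12a_k^2\big)\ge\rho\big(\tfrac18a_0^2-\tfrac12a_k^2-33r^2\big).$$

Average over $k=0,\dots,n-1$ and use both parts of (14):

$$\tfrac\rho8a_0^2\le D+\frac{D}{4\rho h}+114\rho r^2\le\frac D{2\rho h}+114\rho r^2.$$

Since $\|\nabla e(x_0)\|=2\rho a_0$, this proves

$$\mathbb E\,e(x_n)\le e(x_0)-\tfrac h{16}\|\nabla e(x_0)\|^2+48\rho h\,\gamma G^2. \tag{15}$$

**(c) Comparing an epoch with a proximal step.**

Let $p=\operatorname{prox}_{hf}(x_0)$ and $b=\|x_0-p\|$. Write

$$v:=(x_0-p)/h=\tfrac1n\sum_iu_i,\qquad u_i\in\partial f_i(p),$$

and define

$$\phi_i(w):=f_i(p+w)-f_i(p)-\langle u_i,w\rangle+\rho\|w\|^2.$$

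Each $\phi_i$ is convex and nonnegative, with $\phi_i(0)=0$. Integrating (A3) along the segment from $p$ to $p+w$ shows that their average satisfies

$$\bar\phi(w)\le\Omega(\|w\|)+\rho\|w\|^2\le2\,\Omega(\|w\|). \tag{16}$$

Introduce the vectors

$$\delta_k=x_k-p,\qquad q_k=g_{\sigma(k)}(x_{k-1})-u_{\sigma(k)},\qquad W_k=\gamma\sum_{j>k}u_{\sigma(j)},\qquad w_k=2W_{k-1}+\gamma q_k,$$

and the two errors

$$P=\frac1n\sum_{k=1}^n\phi_{\sigma(k)}(w_k),\qquad Q=\frac{3\rho}{2n}\sum_{k=1}^n\|\delta_{k-1}\|^2.$$

Apply the first inequality in (4) to $f_{\sigma(k)}$, once from $x_{k-1}$ to $p+w$ and once from $p$ to $x_{k-1}$. Add the results and use $\|w-\delta_{k-1}\|^2\le2\|w\|^2+2\|\delta_{k-1}\|^2$. For every $w$, this gives

$$\langle q_k,w-\delta_{k-1}\rangle\le\phi_{\sigma(k)}(w)+\tfrac32\rho\|\delta_{k-1}\|^2. \tag{17}$$

Because $W_0=\delta_0$, we have $W_k-\delta_k=\gamma\sum_{j\le k}q_j$. Also $W_n=0$. Telescoping $\|W_k-\delta_k\|^2$ therefore yields

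$$\delta_n=-\gamma\sum_kq_k,\qquad \|\delta_n\|^2=\gamma\sum_k\langle q_k,w_k-2\delta_{k-1}\rangle.$$

Let $z=\hat x_0$. These identities and two applications of (17) give

$$\langle\delta_n,x_n-z\rangle=\gamma\sum_k\Big[\langle q_k,w_k-\delta_{k-1}\rangle+\langle q_k,(z-p)-\delta_{k-1}\rangle\Big]\le h\big(P+\bar\phi(z-p)+2Q\big).$$

We have $\|x_n-z\|^2\le\|p-z\|^2+2\langle\delta_n,x_n-z\rangle$. Substituting the definition of $\bar\phi$ and $hv=x_0-p$ gives

$$\|x_n-z\|^2\le\|x_0-z\|^2-b^2+2h\big[f(z)-f(p)+\rho\|z-p\|^2\big]+2h(P+2Q).$$

By (5) and $\|z-p\|^2\le\frac32\|x_0-z\|^2+3b^2$, the bracket is at most $-\frac\rho4\|x_0-z\|^2+\frac52\rho b^2$. Since $e(x_n)\le f(z)+\rho\|x_n-z\|^2$, we conclude that for every permutation

$$e(x_n)\le e(x_0)-\tfrac h8\|\nabla e(x_0)\|^2-\tfrac\rho2b^2+2\rho h(P+2Q). \tag{18}$$

**(d) Controlling different components at different points.**

Let $I_1,\dots,I_J$ be disjoint sets of indices, and let $\zeta_1,\dots,\zeta_J$ be any vectors. We claim that

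$$\frac1n\sum_{j}\sum_{i\in I_j}\phi_i(\zeta_j)\le8\,\Omega\Big(\big(\textstyle\sum_j\|\zeta_j\|^2\big)^{1/2}\Big). \tag{19}$$

Take independent uniform signs $\epsilon_j$ and set $Z=\sum_j\epsilon_j\zeta_j$. Then $\mathbb E[Z\mid\epsilon_j=1]=\zeta_j$. Jensen's inequality and $\phi_i\ge0$ give $\phi_i(\zeta_j)\le2\,\mathbb E\phi_i(Z)$. The left side of (19) is thus at most $2\,\mathbb E\bar\phi(Z)$. Since $\mathbb E\|Z\|^2=\sum_j\|\zeta_j\|^2$, the claim follows from (16) and (8).

Inequality (19) is deterministic, so its sets and vectors may depend on the whole permutation.

**(e) The error $\Omega(r)$ for RR.**

By convexity,

$$P\le\frac1{2n}\sum_k\phi_{\sigma(k)}(4W_{k-1})+\frac1{2n}\sum_k\phi_{\sigma(k)}(2\gamma q_k).$$

Since $\|q_k\|\le2G$, inequality (19) with singleton sets bounds the second term by $4\Omega(4r)\le64\Omega(r)$.

For the first term, put $\beta^2=1+b^2/r^2$ and $m=n-k+1$. The vector $W_{k-1}$ is determined by the first $k-1$ indices, and (11) gives

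$$\mathbb E\|W_{k-1}\|^2\le\gamma^2m^2\|v\|^2+\gamma^2mG^2\le\tfrac mn\beta^2r^2.$$

The next index is uniform among $m$ candidates, and all $\phi_i$ are nonnegative. By (16) and (8),

$$\mathbb E\,\phi_{\sigma(k)}(4W_{k-1})\le\frac nm\,\mathbb E\,\bar\phi(4W_{k-1})\le\frac{2n}m\Big(4\beta\sqrt{\tfrac mn}+16\beta^2\tfrac mn\Big)\Omega(r).$$

Summing over $m$ gives $\mathbb EP\le(24\beta^2+64)\Omega(r)\le88\beta^2\Omega(r)$.

To bound $Q$, use (13) with $z=p$. Its inner-product term is at most $\frac1n(b^2+\mathbb E\|\delta_{k-1}\|^2)$, so

$$\mathbb E\|\delta_k\|^2\le\exp(1+2\rho h)(2b^2+37r^2)\le111\beta^2r^2.$$

Since $\rho r^2\le\Omega(r)$, these estimates give

$$2\rho h\,\mathbb E(P+2Q)\le900\rho h\beta^2\Omega(r)=900\rho h\,\Omega(r)+900\rho\,\frac{\Omega(r)}{\gamma G^2}\,b^2.$$

If $\Omega(r)\le\gamma G^2/1800$, the last term is absorbed by $-\frac\rho2b^2$ in (18), and (10) follows. Otherwise $\gamma G^2\le1800\min\{\gamma G^2,\Omega(r)\}$, and (10) follows from (15). This proves the RR bound.

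**(f) The error for an arbitrary order.**

We always have $\|\delta_k\|\le2hG$, so $Q\le6\Omega(hG)$. Moreover, $\|w_k\|\le4hG$ and $\|w_{k+1}-w_k\|\le6\gamma G$.

Let $J=\lceil\log_2n\rceil$. For $j=0,\dots,J$, split the steps into at most $2^j$ consecutive blocks of length $2^{J-j}$, the last possibly shorter. Let $w_k^{(j)}$ be the value of $w$ at the first step of the block containing $k$, and put $w_k^{(-1)}=0$.

The increments $d_k^{(j)}=w_k^{(j)}-w_k^{(j-1)}$ sum to $w_k$. Each is constant on the level-$j$ blocks and has norm at most $12hG\,2^{-j}$.

Set $\alpha_j=2^{-j/2}/4$, so that $\sum_j\alpha_j\le1$. Convexity, $\phi_i(0)=0$ and (19) give

$$P\le\sum_j\alpha_j\,\frac1n\sum_k\phi_{\sigma(k)}\big(d_k^{(j)}/\alpha_j\big)\le8\,\Omega(48hG).$$

By (7), the error in (18) is at most $C\rho h\,\Omega(hG)$. The same argument with the modulus $2G+\rho t$ bounds it by $C\rho h\cdot hG^2$. Taking the smaller bound proves (10) for $s=n$. ∎

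### 5.5 Convergence Rate

Let $R_s$ solve $\rho\,\Omega_s(R_s)=\varepsilon^2$. Then $R_s=\max\{r_\varepsilon,\ n\varepsilon^2/(\rho sG)\}$, and

$$K_s:=\frac{\Delta\,sG}{\varepsilon^2R_s}=\frac{\rho\Delta G}{\varepsilon^4}\,s\min\{\omega_\varepsilon,\ sG/n\}. \tag{20}$$

This is $K_{\rm RR}$ for $s=\sqrt n$ and $K_{\rm IG}$ for $s=n$.

**Corollary 2.** With a suitable constant stepsize, $C(n+n\rho\Delta/\varepsilon^2+K_s)$ steps suffice for $\mathbb E\|\nabla e(x_0^{T^*})\|^2\le\varepsilon^2$. If $\varepsilon^2\le\min\{\rho\Delta,G^2/n\}$, this number is $O(K_s)$.

*Proof.* Take $\gamma=c\min\{1/(n\rho),R_s/(sG)\}$ and $T=\lceil32\Delta/(n\gamma\varepsilon^2)\rceil$. By (7), both terms of (9) are at most $\varepsilon^2/2$ when $c$ is small.

If $\varepsilon\le G/\sqrt n$, then $\Omega_s(\varepsilon/\rho)\ge\varepsilon^2/\rho$, so $R_s\le\varepsilon/\rho$. Hence $K_s\ge n\rho\Delta/\varepsilon^2$, which is at least $n$ when $\varepsilon^2\le\rho\Delta$. ∎

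For $\omega(t)=Lt^\nu+\rho t$, equation (2) gives

$$\omega_\varepsilon\asymp L^{\frac1{1+\nu}}(\varepsilon^2/\rho)^{\frac{\nu}{1+\nu}}+\varepsilon.$$

For $\omega(t)=\kappa G+Lt$ with $L\ge\rho$, it gives $\omega_\varepsilon\asymp\kappa G+\varepsilon\sqrt{L/\rho}$. These formulas yield Table 1.

## 6 Matching Lower Bounds

### 6.1 Reshuffling and Fixed Orders

We now allow a separate stepsize at every inner step. The bound holds along every trajectory, so the choices may use complete knowledge of the problem.

**Theorem 3 (Lower bounds).** Let $\omega$ be any function allowed in (A3), and let $\varepsilon^2\le c\min\{\rho\Delta,G^2/n\}$. There are problems satisfying (A1)–(A3), with initial gap at most $\Delta$, that have the following properties for all stepsizes in $[0,1/\rho]$.

1. On a problem of dimension $n+1$, for every sequence of permutations, an iterate with $\|\nabla e\|\le\varepsilon$ can occur within $T$ epochs only if $nT\ge cK_{\rm RR}$.
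2. On a problem of dimension $2$, with the cyclic order, such an iterate can occur only if $nT\ge cK_{\rm IG}$.

*Proof.* We build a long descending valley whose walls contain periodic barriers. A barrier can be passed only near the valley floor, and each epoch spends little time there.

**(a) The valley.** Let $\Lambda$ be a sufficiently large absolute constant, and choose $c$ small in terms of $\Lambda$. Set

$$\ell=\frac{2\Lambda\varepsilon}\rho,\qquad H=2\varepsilon\ell,\qquad M=\frac\Delta H-1\ge20.$$

Define $R$ by $\Omega_s(R)=\Lambda H=\rho\ell^2$, with $s=\sqrt n$ in case 1 and $s=n$ in case 2. Since $\rho\ell\le sG/n$, we have $\Omega_s(\ell)\ge\rho\ell^2$, so $R\le\ell$. By (7), $R\le4\Lambda^2R_s$.

Let $\chi(0)=0$ and $\chi'(X)=\min\{1,(M+1-X)_+\}$. For a scalar $X$ and a vector $Y$, put

$$a=2+\cos X,\qquad N=\sqrt{a^2+\|Y\|^2},\qquad F(X,Y)=-\chi(X)+48(N-a).$$

Define $f(\ell X,RY)=H\,F(X,Y)$, write $y=RY$, and start at the origin. The initial gap is $H(M+\frac12)\le\Delta$. The derivatives of $F$ are

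$$\partial_XF=-\chi'(X)+48\,(1-a/N)\sin X,\qquad \nabla_YF=48\,Y/N. \tag{21}$$

**(b) The assumptions.** We can write

$$N-a=\sup_{\alpha^2+\|w\|^2\le1}\{(\alpha-1)(2+\cos X)+\langle w,Y\rangle\}.$$

Each function in this supremum becomes convex after adding $X^2$. Since $\chi$ is concave, $F+48X^2$ is convex. As $H/\ell^2=\rho/\Lambda$, the function $f$ is $\rho$-weakly convex for $\Lambda\ge96$.

Because $N\ge1$, the gradient of $F$ is bounded and Lipschitz, with absolute constants. Also $H/R=\min\{\omega(R),sG/n\}/\Lambda$ and $R\le\ell$. For large $\Lambda$, it follows that

$$\|\nabla f\|\le\frac{sG}{8n},\qquad \|\nabla f(x)-\nabla f(x')\|\le\omega(R)\min\Big\{1,\frac{\|x-x'\|}R\Big\}\le\omega(\|x-x'\|).$$

The components are $f_i=f+\frac G2\langle u_i,y\rangle$, with the following vectors.

- In case 1, $u_i\in\mathbb R^n$ is the $i$th coordinate vector minus $\mathbf 1/n$.
- In case 2, $u_i=1$ for $i\le\lfloor n/2\rfloor$, and $u_i=-\lfloor n/2\rfloor/\lceil n/2\rceil$ otherwise. Sorted signs are also used in [10].

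In both cases $\sum_iu_i=0$ and $\frac12\le\|u_i\|\le1$. Thus (A1)–(A3) hold.

**(c) Stationary points lie at the far end.** For $X\le M$, formula (21) and $N-a\le\|Y\|$ give $|\partial_XF+1|\le\|\nabla_YF\|$. Hence $\|\nabla F\|\ge1/\sqrt2$, and

$$\|\nabla f\|\ge\frac H{\sqrt2\,\ell}>\varepsilon.$$

Suppose $\|\nabla e(x)\|\le\varepsilon$. Then $\|\nabla f(\hat x)\|\le\varepsilon$ and $\|x-\hat x\|\le\varepsilon/(2\rho)\le\ell$. So the point $x$ must have $X\ge M-1$.

**(d) Little time is spent near the floor.** Split each epoch after step $\lfloor n/2\rfloor$. For any set of steps within one half, with stepsizes $\gamma_k$,

$$\Big\|\sum_k\gamma_ku_{\sigma(k)}\Big\|\ge\frac s{2n}\sum_k\gamma_k.$$

In case 2, this holds because the terms have the same sign. In case 1, there are at most $2n/3$ distinct indices, so Cauchy–Schwarz gives

$$\Big\|\sum_k\gamma_ku_{\sigma(k)}\Big\|^2=\sum_k\gamma_k^2-\frac1n\Big(\sum_k\gamma_k\Big)^2\ge\frac1{2n}\Big(\sum_k\gamma_k\Big)^2.$$

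After allowing for $\nabla f$, consecutive steps within one half move $y$ by at least $\frac{sG}{8n}\sum_k\gamma_k$. A single step of size $\gamma$ moves $y$ by between $\gamma G/8$ and $\gamma G$.

Call a step *near* if it starts with $\|y\|\le12R$, and *far* otherwise. Set

$$\tau=\frac{192\,nR}{sG}\ge\frac{192R}G.$$

Call a near step *short* if its size is at most $2\tau$, and *long* otherwise.

Two near steps start with $y$-values at most $24R$ apart. Within one half, the steps from the first short near step up to, but excluding, the last one therefore have total size at most $\tau$. Consequently, **the short near steps of an epoch have total size at most $6\tau$.**

A long near step of size $\gamma$ ends with $\|y\|\ge\gamma G/8-12R$. Before another near step can occur, the intervening far steps must have total size at least

$$\gamma/8-24R/G\ge\gamma/16. \tag{22}$$

**(e) The cost of a barrier.** Every step changes $X$ by $-\frac{\gamma\rho}\Lambda\partial_XF$, which is at most $49/\Lambda$ in absolute value.

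Consider the barriers $B_j=2\pi j+[\pi/6,5\pi/6]$ for $j\ge0$. On them $\sin X\ge\frac12$, and at a far step $a/N\le\frac14$. By (21), for a step starting in a barrier:

- a near step raises $X$ by at most $\gamma\rho/\Lambda$;
- a far step lowers $X$ by at least $16\gamma\rho/\Lambda$.

When $X$ first passes the right endpoint of $B_j$, look back to its last entry from the left. This gives a run of consecutive steps, all starting in $B_j$, that raises $X$ by at least $2\pi/3-49/\Lambda$.

By (22), each long near step in the run is cancelled by the far steps following it, unless it is the run's last near step. That exception contributes at most $1/\Lambda$. The short near steps must therefore contribute at least $2\pi/3-50/\Lambda\ge1$. Their total size is at least $\Lambda/\rho$.

Runs for different barriers are disjoint. By (d), at most $6\tau\rho T/\Lambda$ barriers are passed in $T$ epochs, so every iterate satisfies

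$$X\le2\pi\,(1+6\tau\rho T/\Lambda).$$

Reaching $X\ge M-1$ thus requires $T\ge c\Delta/(\varepsilon^2\tau)$. Since $R\le4\Lambda^2R_s$, equation (20) gives $nT\ge cK_s$. ∎

For $\rho=L$ and $\omega(t)=Lt$, these components are $L$-smooth, and part (c) also bounds $\|\nabla f\|$ directly. The theorem therefore shows that the $\sqrt n\,\varepsilon^{-3}$ complexity in [3] is optimal over all orders and all stepsizes up to $1/L$.

### 6.2 Sampling with Replacement

The next bound is in the spirit of [12]. We include a proof because we need it for every fixed $n$ and every modulus.

**Proposition 4.** Let $\varepsilon^2\le c\min\{\rho\Delta,G^2\}$. Run SGD as in Section 4.2, with deterministic stepsizes in $(0,1/\rho]$. If $\mathbb E\|\nabla e(x_{k^*})\|^2\le\varepsilon^2$ on every problem with $\omega(t)=\rho t$ and initial gap at most $\Delta$, then $K\ge cK_{\rm SGD}$.

*Proof.* Put $S=\sum_k\gamma_k$ and $\bar\gamma=S/K$.

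First take every component equal to $-H\chi(x/\ell)$, with the constants above, and start at $0$. The iterates travel at most $2\varepsilon S$. As in part (c), one of them must reach $\ell(M-1)\ge\Delta/(4\varepsilon)$. Hence

$$S\ge\frac{\Delta}{8\varepsilon^2}\ge\frac8\rho.$$

Next let $f'(x)$ be $\rho x$ clipped to $[-G/2,G/2]$. Set $f_i=f+\frac G2u_ix$, with the scalars $u_i$ from case 2, and start at $0$. By induction, $|x_k|\le G/(2\rho)$, so clipping never occurs. Thus $\nabla e(x_k)=\frac23\rho x_k$, and $m_k=\mathbb Ex_k^2$ obeys

$$m_{k+1}=(1-\rho\gamma_k)^2m_k+\gamma_k^2\varsigma^2,\qquad \varsigma^2\ge G^2/16.$$

Define $\tilde m_k$ by the same recursion with $\gamma_k^2$ replaced by $\gamma_k\min\{\gamma_k,\bar\gamma\}$. Induction gives $\tilde m_k\le m_k$ and $\tilde m_k\le\bar\gamma\varsigma^2/\rho$. Steps of size at least $\bar\gamma/2$ account for at least half of $S$. Summing the recursion therefore gives

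$$2\rho\sum_k\gamma_k\tilde m_k\ge\varsigma^2\Big(\frac{\bar\gamma S}4-\frac{\bar\gamma}\rho\Big)\ge\frac{\varsigma^2\bar\gamma S}8.$$

It follows that $\varepsilon^2\ge\rho G^2\bar\gamma/576$. So $K=S/\bar\gamma\ge c\rho\Delta G^2/\varepsilon^4$. ∎

Since $\rho t$ is the smallest modulus allowed in (A3), this applies to every $\omega$. Together with (6), Corollary 2 and Theorem 3, it proves (3).

## 7 Nonsmooth Losses with Noisy Labels

Small jumps in the average arise from noise in the data. In the spirit of smoothed analysis [15], the losses and models below are arbitrary, and only the labels are random.

**Theorem 5.** Let $f_i(x)=\psi_i(c_i(x)-b_i)$, where

- each $\psi_i:\mathbb R\to[0,\infty)$ is convex and $1$-Lipschitz;
- each $c_i:\mathbb R^d\to\mathbb R$ satisfies $\|\nabla c_i\|\le G$ and has a $\rho$-Lipschitz gradient;
- the labels $b_i$ are independent, with densities bounded by $\theta$.

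Fix $x_0^0$, $T\ge1$ and $\alpha\in(0,1)$. Set

$$u=(d+1)\log\Big(2+\frac{3nT\theta G^2}\rho\Big)+\log\frac1\alpha,\qquad L=\rho+16\theta G^2,\qquad \kappa=\frac{16+2u}n.$$

With probability at least $1-\alpha$ over the labels, RR with a suitable constant stepsize satisfies

$$\mathbb E\|\nabla e(x_0^{T^*})\|^2\le C\left[\frac{\rho\Delta}T+\Big(\frac{\rho L\Delta^2G^2}{nT^2}\Big)^{1/3}+\Big(\frac{\rho\Delta G^2\kappa}{\sqrt n\,T}\Big)^{1/2}\right]. \tag{23}$$

*Proof.* Assumptions (A1) and (A2) follow from the convex-composite form, and $\partial f_i(x)=\partial\psi_i(c_i(x)-b_i)\nabla c_i(x)$.

The RR proof uses (A3) only through (16) with $\|w\|\le4hG$, and $\|p-x_0\|\le hG$. It therefore suffices to verify (A3) on the ball of radius $B=TG/\rho$ about $x_0^0$.

Let $t_0=1/(n\theta G)$. Take a $t_0$-net of this ball with at most $(1+2B/t_0)^d$ points. Consider the radii $t=2^jt_0\le2(2B+t_0)$, $j\ge0$. There are at most $\alpha\exp(u)$ pairs $(z,t)$ of a net point and a radius.

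The second derivative of $\psi_i$ is a nonnegative measure $\mu_i$ of mass at most $2$. For each pair $(z,t)$, set

$$Z_i=\mu_i\big([c_i(z)-b_i-Gt,\ c_i(z)-b_i+Gt]\big)\in[0,2].$$

These variables are independent, and Fubini's theorem gives $\mathbb EZ_i\le4\theta Gt$. Convexity of the exponential gives $\mathbb E\exp(Z_i/2)\le\exp(\mathbb EZ_i)$. By Markov's inequality and a union bound, with probability at least $1-\alpha$,

$$\frac1n\sum_iZ_i\le8\theta Gt+\frac{2u}n\quad\text{for every pair }(z,t).$$

Any $x,x'$ in the ball both lie within some listed radius $t\le2(\|x-x'\|+t_0)$ of a net point. The corresponding subgradients of $\psi_i$ differ by at most $Z_i$. Hence, for $g\in\partial f(x)$ and $g'\in\partial f(x')$,

$$\|g-g'\|\le\frac Gn\sum_iZ_i+\rho\|x-x'\|\le\kappa G+L\|x-x'\|.$$

Theorem 1 now gives the bound

$$C\Big(\frac{\Delta}{n\gamma T}+\rho Ln\gamma^2G^2+\rho\kappa\sqrt n\,\gamma G^2\Big).$$

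Optimizing over $\gamma\le1/(40n\rho)$ proves (23). ∎

Suppose $n\gg d^2$, and ignore logarithms and the parameters other than $n$, $d$ and $T$. For $n\le T\le n^{5/2}/d^3$, bound (23) is $n^{-1/3}T^{-2/3}$. This is the smooth rate, although every component may be nonsmooth. For larger $T$, the bound stays below the SGD bound by the factor $(d^2/n)^{1/4}$.

## 8 Further Discussions

The characterization (3) concerns accuracies $\varepsilon\le cG/\sqrt n$. At coarser accuracies, Corollary 2 contains the term $n\rho\Delta/\varepsilon^2$, whose necessity we have not addressed.

The lower bounds apply to plain subgradient steps of size at most $1/\rho$. They do not cover momentum, preconditioning or stored gradients. We also do not claim that the dependence on $d$ in (23) is optimal.
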